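\documentclass{svjour3}
\smartqed
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{mathptmx}

\def\NP{{\ensuremath{\text{\textsc{NP}}}}}
\DeclareMathOperator{\tw}{tw}

\begin{document}

\title{Polynomial Time Approximation Algorithms for Undirected Splittable Flows
with a Fixed Number of Unequal Chunks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Splittable Flows with Unequal Chunks}
\institute{}
\maketitle

\begin{abstract}
We study splittable flows in undirected graphs when the total number of paths is
fixed. Flows with one common chunk size can then be optimized exactly, and we
ask how much is lost when chunk sizes differ. For two commodities with one chunk
size each (bi-uniform flow), we give the exact answer for all fixed path numbers
$k_1,k_2$. The maximum concurrent flow can be approximated within
$(\sqrt5-1)/2$ in polynomial time, and every larger factor is \NP-hard to
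achieve. The corresponding threshold is $2/3$ for the sum of the two chunk
sizes, and $(k_1+k_2)/(k_1+k_2+\min\{k_1,k_2\})$ for the total flow. Without
uniformity, but still for a fixed total number of paths, we obtain a
$1/2$-approximation for any number of commodities and arbitrary demands. The
algorithms rest on a strengthening of the irrelevant vertex theorem of Robertson
and Seymour.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the splittable flow problem of Baier, Köhler and
Skutella~\cite{bks}, in which every commodity travels in a bounded number of
chunks, together with the two-commodity uniformity restrictions studied by
Eisenschmidt and Haus~\cite{eh}.

Throughout, $G=(V,E)$ is a connected undirected graph with positive rational
capacities $u_e$. Parallel edges are allowed, and paths are simple. Commodity
$j$ has a source $s_j$, a sink $t_j\neq s_j$, and a path number $k_j\geq1$. We
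write $k=\sum_jk_j$.

\begin{definition}[splittable flow]
A \emph{splittable flow} consists of $k_j$ not necessarily distinct
$s_j$--$t_j$-paths for each $j$. Every path carries a \emph{chunk} of some
nonnegative size. The \emph{load} of an edge $e$, which is the total size of the
chunks using it, must be at most $u_e$.
\end{definition}

\begin{definition}[uniformity]
A two-commodity splittable flow is \emph{bi-uniform} with sizes $(x,y)$ if every
chunk of commodity~1 has size $x$ and every chunk of commodity~2 has size $y$.
It is \emph{totally uniform} if in addition $x=y$.
\end{definition}

\begin{definition}[objectives]
Let $f_j$ be the sum of the chunk sizes of commodity $j$. The \emph{total flow}
is $\sum_jf_j$. The \emph{concurrent flow} for given demands $D_j>0$ is
$\min_jf_j/D_j$. For bi-uniform flows we also consider the objective $x+y$.
\end{definition}

Eisenschmidt and Haus~\cite{eh} show that $1/2$ is the best approximation factor
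for totally uniform flow unless $\mathrm P=\NP$. They derive a
$1/4$-approximation for nonuniform concurrent flow when $D_1/D_2=k_1/k_2$. For
bi-uniform flow they show that the natural cut bounds are not tight, and that
totally uniform flows do not provide an approximation.

Their hardness proof needs an unbounded number of paths. If $k$ is fixed, the
totally uniform problem is solved exactly by the disjoint paths algorithm of
Robertson and Seymour~\cite{gm13}. Any remaining difficulty is thus caused by
the difference between chunk sizes. \emph{How much does this difference alone
cost?}

For bi-uniform flow we answer the question completely. With
$\varphi=(1+\sqrt5)/2$, the best factors for every fixed pair $k_1,k_2$ are,
unless $\mathrm P=\NP$,
\begin{equation}\label{eq:factors}
\frac1\varphi\ \text{ (concurrent flow)},\qquad
\frac23\ \text{ (for $x+y$)},\qquad
\frac{k_1+k_2}{k_1+k_2+\min\{k_1,k_2\}}\ \text{ (total flow)}.
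\end{equation}
For unrestricted chunk sizes and fixed $k$ we obtain the factor $1/2$,
regardless of the demands and of the number of commodities. More precisely, if
$k$ given chunks can be routed within the capacities, we route them so that no
edge is overloaded by more than the \emph{smallest} chunk on it
(Theorem~\ref{thm:general}). Our running times are polynomials whose degree
depends on $k$ and is very large. The results concern approximability and are
not meant as practical methods.

For one commodity, Baier et al.~\cite{bks} solve the uniform problem exactly and
the nonuniform one within $1/2$. Treating $m$ commodities separately therefore
gives the factors $1/m$ and $1/(2m)$. For fixed $k$, combining \cite{bks} with
\cite{gm13} also gives $1/2$ for concurrent flow if all ratios $D_j/k_j$ are
equal. For arbitrary demands in general graphs we know of no earlier factor that
is independent of the number of commodities, even for fixed $k$. If $k$ is part
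of the input, a constant factor is impossible under a standard complexity
assumption~\cite{andrews}. An overload of at most the largest chunk is
achievable when all chunks have a common source~\cite{dgg}. Koch, Skutella and
Spenke~\cite{kss} solve the single-commodity problem for fixed $k$ on graphs of
bounded treewidth, and we use their idea of choosing the sizes before the paths.

We begin with the hardness part of~\eqref{eq:factors}. Koch and Spenke~\cite{ks}
proved that the nonuniform single-commodity problem is hard to approximate
better than $5/6$ in undirected graphs with two paths. The golden ratio occurs
as a hardness bound for single-source unsplittable flow in~\cite{skutella}. Our
reduction uses the classical encoding of satisfiability by a path with forbidden
pairs~\cite{gmo}.

\begin{lemma}\label{lem:hardness}
Fix $k_1,k_2\geq1$ and integers $a>b>0$. From a 3-CNF formula one can construct
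in polynomial time a two-commodity network with capacities $a$ and $b$ such
that:
\begin{itemize}
\item if the formula is satisfiable, there is a bi-uniform flow with sizes
$(a,b)$;
\item otherwise the sizes $(x,y)$ of every bi-uniform flow satisfy
\begin{equation}\label{eq:region}
y\leq b\qquad\text{and}\qquad x\leq\max\{b,\,a-y\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Between $s_2$ and $t_2$ connect the following in series: a single edge; for each
variable, two parallel paths labeled \emph{true} and \emph{false}; and for each
clause, parallel paths corresponding to its literals. For every occurrence of a
literal in a clause we mark a pair of edges. One lies on the path of this
occurrence, and the other on the variable path whose label makes the literal
false. The paths are chosen long enough that the marked edges are pairwise
vertex-disjoint and avoid the ends of these paths.

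Take $k_2$ copies of this network sharing only $s_2$ and $t_2$, and number the
marked pairs of all copies from $1$ to $n$. For the $i$-th pair add vertices
$v_i,v_i'$. Join $v_i$ to one end of each of the two edges and $v_i'$ to the
other two ends, so that a hexagon is formed. Add new vertices $s_1,t_1$, the
connecting edges $s_1v_1,v_1'v_2,\dots,v_n't_1$, and $k_1-1$ edges $s_1t_1$. The
marked edges and the added edges have capacity $a$. All other edges have
capacity $b$.

Given a satisfying assignment, send one chunk of size $b$ through each copy,
following the assignment and one true literal of each clause. No marked pair is
used completely. Hence one chunk of size $a$ can pass every hexagon on an unused
side. The other chunks of commodity~1 take the edges $s_1t_1$.

Now consider any bi-uniform flow. The edges at $s_1$ and $s_2$ show that
$x\leq a$ and $y\leq b$. Suppose that $x>b$ and $x+y>a$. Then also $2x>a$. Thus
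commodity~1 uses only edges of capacity $a$, and none of its chunks shares an
edge with another chunk. One of its paths starts with $s_1v_1$, so it contains
all connecting edges and one side of every hexagon. After its edges are removed,
all $v_i$ and $v_i'$ have degree one. A path of commodity~2 therefore stays in
one copy. It selects a value for each variable and a literal in each clause, and
it misses an edge of every marked pair. So all selected literals are true.
\qed\end{proof}

\begin{corollary}\label{cor:hardness}
For all fixed $k_1,k_2\geq1$ and each of the three objectives, it is \NP-hard to
approximate the maximum bi-uniform flow within a constant factor larger than the
one in~\eqref{eq:factors}.
\end{corollary}

\begin{proof}
For the demands $D_1=k_1a$ and $D_2=k_2b$, the sizes $(a,b)$ give concurrent
flow $1$, while~\eqref{eq:region} allows at most $\max\{b/a,\,a/(a+b)\}$. This
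tends to $1/\varphi$ as $a/b\to\varphi$.

The other objectives have the form $\gamma_1x+\gamma_2y$ with positive integers
$\gamma_1,\gamma_2$. Put $\gamma=\min\{\gamma_1,\gamma_2\}$. The maximum over
the nonnegative solutions of~\eqref{eq:region} is attained at $(b,b)$, $(a,0)$
or $(a-b,b)$. It falls short of $\gamma_1a+\gamma_2b$ by
\begin{equation}\label{eq:loss}
\min\{\gamma_1(a-b),\ \gamma b\}.
\end{equation}
For $b=\gamma_1$ and $a=\gamma_1+\gamma$, this is the fraction
$\gamma/(\gamma_1+\gamma_2+\gamma)$ of $\gamma_1a+\gamma_2b$.
\qed\end{proof}

The algorithms are based on the following idea. Starting from a feasible flow,
reroute the small chunks so that they overlap each other as little as possible,
allowing one of them on every edge it fits. We show that the edges where they
still overlap are arranged in a tree-like way, so dynamic programming can handle
these edges exactly. Everywhere else the small chunks are disjoint, and they can
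be routed without regard to the large ones.

\section{Essential vertices of disjoint paths}
\label{sec:essential}

In this section $H$ is a simple graph with $q\geq1$ pairs of terminals, all $2q$
terminals being distinct.

\begin{definition}[essential vertex]
A \emph{linkage} consists of $q$ vertex-disjoint paths joining the terminal
pairs. Suppose that a linkage exists. A vertex is \emph{essential} if it lies on
every linkage. A nonempty connected vertex set $R$ is \emph{free} if some
linkage avoids it. A \emph{spoke} of $R$ is a path in $H-R$ whose first vertex
has a neighbor in $R$ and whose last vertex is essential.
\end{definition}

We only form minors of $H$ that retain the terminals and keep them distinct. A
linkage of such a minor lifts to a linkage of $H$ inside the corresponding
branch sets. Hence, if the minor has a linkage, each of its vertices whose
branch set contains an essential vertex is again essential.

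\begin{definition}[treewidth relative to a set~\cite{hlmr}]
For $X\subseteq V(H)$, a \emph{decomposition of $(H,X)$} is a tree decomposition
of an induced subgraph $H[U]$ with $X\subseteq U$, such that the neighbors of
each component of $H-U$ lie in a common bag. The least width of such a
decomposition is denoted by $\tw(H,X)$.
\end{definition}

This parameter does not increase when $X$ is replaced by a subset, or $H$ by a
subgraph containing $X$. We use three known results.

\begin{proposition}[disjoint paths~\cite{gm13}]\label{prop:rs}
For fixed $q$, one can decide in polynomial time whether a linkage exists, and
find one if it does.
\end{proposition}

\begin{proposition}[irrelevant vertex~\cite{gm13,gm22}]\label{prop:irrelevant}
There is an integer $\ell=\ell(q)$ with the following property. If $H$ has a
linkage and every vertex is essential, then $H$ has a tree decomposition with
bags of size at most $\ell$.
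\end{proposition}

\begin{proposition}[rooted grid~\cite{msw}, in the form of~\cite{hlmr}]
\label{prop:grid}
For every $h$ there is an integer $f(h)$ such that, if $\tw(H,X)>f(h)$, then $H$
contains a minor model of the $h\times h$ grid in which the branch set of every
boundary vertex meets $X$.
\end{proposition}

See~\cite{cavallaro} for recent quantitative work on irrelevant vertices.
Proposition~\ref{prop:irrelevant} says nothing when only some of the vertices
are essential. We will show that the essential vertices always have bounded
relative treewidth. The first step is to bound the number of disjoint spokes of
a free set. Put $g(0)=1$ and $g(r)=q\,(g(r-1)+2)$.

\begin{lemma}\label{lem:slide}
Let $L$ be a linkage avoiding a free set $R$, and let $P_1,\dots,P_n$ be spokes
of $R$. Suppose that each $P_i$ is assigned at most $r$ subpaths of $L$ that
cover its vertices, and that all assigned subpaths, over all $i$, are pairwise
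disjoint. Then $n<g(r)$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$ we have $n=0$. Let $r\geq1$ and suppose that
$n\geq g(r)$. Some path $Q$ of $L$ contains the first vertices of at least
$g(r-1)+2$ spokes. Let $z$ and $z'$ be the first and last of these vertices
along $Q$. Replace the part of $Q$ between them by a $z$--$z'$-path through $R$.
The resulting linkage $L'$ avoids the set $R'$ of vertices of $Q$ strictly
between $z$ and $z'$.

At least $g(r-1)$ spokes start in $R'$. Let $P_i$ be one of them. Its assigned
subpaths contain neither $z$ nor $z'$, so each of them lies in $R'$ or is a
subpath of $L'$. At least one lies in $R'$. The last vertex of $P_i$ is
essential and therefore not in $R'$. Thus the part of $P_i$ after its last
vertex in $R'$ is a spoke of $R'$, and it is covered by at most $r-1$ assigned
subpaths of $L'$. This contradicts the induction hypothesis for $L'$ and $R'$.
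\qed\end{proof}

\begin{lemma}\label{lem:spokes}
No free set has $N:=2\ell\,g(q+2\ell)$ pairwise disjoint spokes.
\end{lemma}

\begin{proof}
Take a counterexample $H,R,P_1,\dots,P_N$ with as few vertices as possible.
Suppose that a linkage of $H-R$ misses a vertex $v\notin R$. If $v$ lies on no
$P_i$, delete it. Otherwise $v$ is not the last vertex of its spoke, and we
contract the edge from $v$ to its successor. In both cases $R$ remains free and
keeps $N$ disjoint spokes, contrary to minimality.

Hence every linkage of $H-R$ spans $H-R$. Let $L$ be one of them. By
Proposition~\ref{prop:irrelevant}, $H-R$ has a tree decomposition with tree $T$
and bags of size at most $\ell$. The nodes whose bags meet $P_i$ form a subtree
$T_i$, and every node lies in at most $\ell$ of these subtrees. Root $T$ and
color the subtrees greedily from the root downwards, giving intersecting
subtrees different colors. This needs at most $\ell$ colors, so at least
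$N/\ell$ of the $T_i$ are pairwise disjoint.

Enlarge these to disjoint subtrees $T_i'$ covering all nodes of $T$. Contracting
them gives a tree, and at least half of the nodes of any tree have degree at
most two. So for at least $g(q+2\ell)$ indices $i$, at most two edges of $T$
leave $T_i'$.

For each such $i$, let $Z_i$ be the set of vertices of $H-R$ that occur only in
bags of $T_i'$. These sets are disjoint, and $Z_i$ contains $V(P_i)$. Every
neighbor of $Z_i$ in $H-R$ lies in the bag at the inner end of an edge leaving
$T_i'$, so there are at most $2\ell$ such neighbors. Deleting them cuts $L$ into
at most $q+2\ell$ subpaths, each contained in $Z_i$ or disjoint from it. Assign
those contained in $Z_i$ to $P_i$. They cover $P_i$ because $L$ spans $H-R$.
This contradicts Lemma~\ref{lem:slide} with $r=q+2\ell$.
\qed\end{proof}

\begin{theorem}\label{thm:essential}
There is a nondecreasing function $w$ such that, whenever $H$ has a linkage for
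$q$ terminal pairs, the set $X$ of essential vertices satisfies
$\tw(H,X)\leq w(q)$.
\end{theorem}

\begin{proof}
Let $h=14N\ell$ and suppose that $\tw(H,X)>f(h)$. Take a grid model as in
Proposition~\ref{prop:grid}. Select one edge of $H$ for every grid edge, and one
essential vertex in every boundary branch set. Reduce each branch set to a
minimal tree containing its selected edge ends and its selected vertex, if any.
These trees and the selected edges form a connected subgraph $M$ of maximum
degree at most $4$. Choose a linkage $L$ and replace $H$ by $M\cup L$. The
maximum degree is now at most $6$, and the selected vertices are still
essential.

A \emph{line} is the union of the branch sets of one row or one column. Every
line is connected and contains an essential vertex. The \emph{weight} of a
vertex set is the number of lines it meets. Weight is subadditive, and a single
vertex has weight at most $2$. Every line met by a free set contains a spoke of
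that set. The rows are pairwise disjoint, and so are the columns. By
Lemma~\ref{lem:spokes},
\begin{equation}\label{eq:light}
\text{every free set has weight less than }2N.
\end{equation}

Each component of $H-V(L)$ is free. It has a neighbor on $L$, since $M$ is
connected and meets $L$. Attach it to one such neighbor. For $v\in V(L)$, let
$K_v$ consist of $v$ and the components attached to it. This is a connected set
of weight at most $2+6(2N-1)\leq12N$.

Along each path of $L$ we combine consecutive sets $K_v$ into groups. The set of
the first terminal is a group by itself. The sets of the inner vertices are then
collected in order, and a group is closed as soon as its weight is at least
$2N$. The remaining sets, together with that of the last terminal, form the
final group. The groups partition $V(H)$ into connected sets of weight less than
$14N$. Every group without a terminal has weight at least $2N$.

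Contract all groups. The image of $L$ is a linkage. A linkage missing a vertex
of the contracted graph would show that a group without a terminal is free in
$H$, contrary to~\eqref{eq:light}. So by Proposition~\ref{prop:irrelevant} the
contracted graph has a tree decomposition with bags of size at most $\ell$.

For $i=1,\dots,h$ consider the image of the union of row $i$ and column $i$.
These $h$ sets are connected and pairwise intersecting. By the Helly property of
subtrees, one bag meets all of them. The union of the groups in that bag has
weight at least $h$. But its weight is less than $14N\ell=h$, a contradiction.
\qed\end{proof}

\section{Bi-uniform flows on a fixed number of paths}
\label{sec:biuniform}

We first treat chunks of prescribed sizes. Number the chunks $1,\dots,k$, let
$d_i>0$ be the size of chunk $i$, and write $d(I)=\sum_{i\in I}d_i$. Each chunk
may have its own source and sink. The chunks are \emph{routable} if they can be
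assigned paths that respect the capacities.

It is convenient to move the capacities to vertices. Let $\Gamma$ be the line
graph of $G$, with two further vertices $\sigma_i,\tau_i$ for each chunk $i$.
They are adjacent to the edges at its source and to the edges at its sink,
respectively. A path for chunk $i$ in $G$ gives a $\sigma_i$--$\tau_i$-path with
inner vertices in $E$. Conversely, the inner vertices of such a path contain the
edge set of a path for chunk $i$.

\begin{definition}[task]
A \emph{request} $(s,t,i)$ consists of two distinct vertices of $\Gamma$ and an
\emph{index} $i\in\{1,\dots,k\}$. A \emph{task} $(C,\mathcal R)$ consists of a
set $C\subseteq E$ and a multiset $\mathcal R$ of requests with ends outside
$C$. A \emph{routing} gives each request an $s$--$t$-path in $\Gamma$ whose
inner vertices, if any, lie in $C$. It is \emph{$c$-bounded} if each $v\in C$
lies on at most $c(v)$ of its paths, and \emph{disjoint} if it is $1$-bounded.
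\end{definition}

The \emph{original task} has $C=E$ and the $k$ requests $(\sigma_i,\tau_i,i)$. A
routing \emph{induces} a task on every $D\subseteq C$: each maximal subpath
inside $D$ of one of its paths gives a request with the same index, joining the
vertices just before and just after the subpath.

\begin{lemma}\label{lem:tight}
Consider a task with at most $q$ requests and a nonnegative integer function $c$
on $C$.
\begin{enumerate}
\item For fixed $q$, one can find a $c$-bounded routing, or decide that none
exists, in polynomial time.
\item Suppose that $c\geq1$, that a $c$-bounded routing exists, and that every
such routing uses each vertex $v$ of a set $F\subseteq C$ exactly $c(v)$ times.
Then $\tw(\Gamma[C],F)\leq w(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A task without requests is trivial (put $w(0)=0$). Otherwise we may assume
$c\leq q$. Replace each $v\in C$ by $c(v)$ copies, and join the copies of
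adjacent vertices. Give each request its own copies of its two ends. Join them
to all copies of their neighbors in $C$, and to each other if the two ends are
adjacent.

A $c$-bounded routing lifts to a linkage in this graph. A linkage projects to
walks, which can be shortened to a $c$-bounded routing. So the first statement
follows from Proposition~\ref{prop:rs}. In the second, all copies of vertices of
$F$ are essential, and the graph contains a copy of $\Gamma[C]$. Hence
Theorem~\ref{thm:essential} applies.
\qed\end{proof}

The permitted overloads are described by a \emph{rule}. It specifies for each
$v\in E$ a nonempty family of subsets of $\{1,\dots,k\}$, closed under taking
subsets, whose members are \emph{allowed} at $v$. A routing is \emph{acceptable}
if at every $v\in C$ the set of indices of the paths through $v$ is allowed. A
\emph{solver} is an algorithm that, given a task, either returns an acceptable
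routing (it \emph{succeeds}) or gives up. It must run in polynomial time
whenever $k$ and the number of requests are fixed.

The next lemma extends a solver across a set $F$ of bounded relative treewidth.
The algorithm need not know $F$. It searches through all components cut off by
small separators, as in~\cite{acp}. Confining the difficult part of a problem to
a set of bounded relative width is also the idea behind the treewidth reduction
of~\cite{mor}.

\begin{lemma}\label{lem:dp}
For every solver $A$ there is a solver $A^+$ with the following property. Let
$(C,\mathcal R)$ be a task with $q$ requests. Suppose that there are an
acceptable routing $\mathcal P$ and a set $F\subseteq C$ with
$\tw(\Gamma[C],F)\leq w(q)$, such that $A$ succeeds on the task induced by
$\mathcal P$ on every $D\subseteq C\setminus F$. Then $A^+$ succeeds on
$(C,\mathcal R)$.
\end{lemma}

\begin{proof}
Write $w=w(q)$, and let $\partial D$ denote the set of neighbors of $D$ in
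$C\setminus D$. A \emph{cell} is a nonempty connected set $D\subseteq C$ with
$|\partial D|\leq w+1$. A cell is a component of $\Gamma[C]-\partial D$, so all
cells can be listed in polynomial time. We fill a table with one entry for each
task on a cell with at most $q(w+2)$ requests. There are polynomially many
entries, and we process them by increasing size of the cell.

For a task on $D$ we first run $A$, and store its routing if it succeeds.
Otherwise we try all choices of the following kind.
\begin{enumerate}
\item Choose $v\in D$ and some of the requests, whose indices must form a set
allowed at $v$. Replace each chosen request $(s,t,i)$ by $(s,v,i)$ and
$(v,t,i)$.
\item Serve each request now present by an edge of $\Gamma$ joining its ends, or
assign it to a component of $\Gamma[D]-v$.
\end{enumerate}
There are polynomially many choices. If every component that receives requests
has a stored routing for them, we join the paths at $v$, shorten the walks to
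paths, and store the result. It is acceptable, because allowed sets are closed
under taking subsets. Finally we apply the second step to $\mathcal R$ and the
components of $\Gamma[C]$, and give up if no choice works. This defines the
solver $A^+$.

Fix a decomposition of $(\Gamma[C],F)$ of width at most $w$, and let $U$ be the
union of its bags. On a cell $D$, the routing $\mathcal P$ induces at most
$q(w+2)$ requests, since consecutive visits of a path to $D$ are separated by a
vertex of $\partial D$. We claim that the table contains a routing for this
induced task whenever $\partial D$ lies in a bag. The lemma follows by applying
the claim to the components of $\Gamma[C]$.

We use induction on $|D|$. If $D\cap U=\emptyset$, then $A$ succeeds. Otherwise
extend the decomposition to a tree decomposition of $\Gamma[C]$ by adding a leaf
with bag $K\cup\partial K$ for every component $K$ of $\Gamma[C]-U$. The nodes
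whose bags meet $D$ form a subtree $T_D$, which contains an original node. Let
$\alpha$ be an original node whose bag contains $\partial D$, and let $\beta$ be
the node of $T_D$ nearest to $\alpha$. Then $\beta$ is original too. Every
vertex of $\partial D$ occurs both at $\alpha$ and in $T_D$, and hence at
$\beta$.

So the bag of $\beta$ contains $\partial D\cup\{v\}$ for some $v\in D$. It
therefore contains $\partial D'$ for every component $D'$ of $\Gamma[D]-v$.
Choose this $v$, and split and assign the requests as $\mathcal P$ does. Each
$D'$ receives exactly the task that $\mathcal P$ induces on it, and this task
has a stored routing by induction.
\qed\end{proof}

We now apply this to two chunk sizes.

\begin{lemma}\label{lem:two-sizes}
Let $k$ be fixed, and let routable chunks of sizes $a$ (\emph{large}) and $b$
(\emph{small}) be given, where $a>b>0$. In polynomial time one can assign them
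paths such that every overloaded edge $e$ carries exactly one small chunk,
together with a nonempty set of large chunks of total size at most $u_e$.
\end{lemma}

\begin{proof}
Allow at $v$ all sets of total size at most $u_v$, as well as the sets described
in the statement. Restrict the original task to $C=\{v\in E:u_v\geq b\}$. The
solver $A$ uses Lemma~\ref{lem:tight} to look for a disjoint routing of the
small requests and, separately, for a $\lfloor u_v/a\rfloor$-bounded routing of
the large requests. If both exist, it returns their union, which is acceptable
on every subset of $C$.

We show that $A^+$ succeeds. Take a routing that respects the capacities, and
let $n(v)$ be the number of its small paths through $v$. Choose a componentwise
minimal integer function $c$ with
\[
1\leq c(v)\leq\max\{1,n(v)\}\qquad(v\in C)
\]
for which the small requests have a $c$-bounded routing. Let
$F=\{v:c(v)\geq2\}$. By minimality, every such routing uses each $v\in F$
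exactly $c(v)$ times. Thus $\tw(\Gamma[C],F)\leq w(k)$ by Lemma~\ref{lem:tight}.

Let $\mathcal P$ consist of such a routing and the original large paths. Where
$n(v)\geq1$, the load has not increased. Where $n(v)=0$, at most one small chunk
has been added. So $\mathcal P$ is acceptable. Outside $F$ its small paths are
disjoint, and hence $A$ succeeds on all tasks induced there.
Lemma~\ref{lem:dp} completes the proof.
\qed\end{proof}

It remains to choose the sizes. For one commodity the following statement is due
to~\cite{kss}.

\begin{lemma}\label{lem:sizes}
Let $k$ be fixed. For each of our objectives, with or without uniformity, one
can compute in polynomial time a list of vectors that contains the chunk sizes
of an optimal flow.
\end{lemma}

\begin{proof}
Fix the paths of an optimal flow. Optimal sizes solve a linear program that
maximizes $\lambda$ over nonnegative $d_1,\dots,d_k,\lambda$. Its constraints
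are inequalities $d(I)\leq u_e$, the uniformity equations, and inequalities
bounding $\lambda$ by the linear forms whose minimum is the objective. The
feasible region is a polytope, and an optimal vertex is determined by $k+1$
tight constraints. All constraints belong to a list of length $2^k|E|+O(k)$ that
does not depend on the paths. We solve all nonsingular systems of $k+1$
equations from this list and keep the nonnegative solutions.
\qed\end{proof}

Below we run an algorithm for every vector in the list and return the best
feasible flow found. It then suffices to analyze the run for the optimal vector.
Chunks of size zero are given arbitrary paths.

\begin{theorem}\label{thm:biuniform}
For all fixed $k_1,k_2\geq1$, the maximum bi-uniform flow in an undirected graph
can be approximated in polynomial time within the factors~\eqref{eq:factors}.
Each of them is best possible unless $\mathrm P=\NP$.
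\end{theorem}

\begin{proof}
Let $(a,b)$ be the optimal sizes. By symmetry we may assume $a\geq b$. If $b=0$
or $a=b$, there is only one positive size, and Lemma~\ref{lem:tight} with
$c(v)=\lfloor u_v/a\rfloor$ gives an optimal flow. So let $a>b>0$.

Lemma~\ref{lem:tight} with $c(v)=\lfloor u_v/b\rfloor$ gives a flow with sizes
$(b,b)$. The paths from Lemma~\ref{lem:two-sizes} are feasible for all
nonnegative sizes $(x,y)$ with $y\leq b$ and $x+y\leq a$. Indeed, only an
overloaded edge needs checking. If it carries $n\geq1$ large chunks, its new
load is $nx+y\leq n(x+y)\leq na\leq u_e$. We can thus realize every nonnegative
solution of~\eqref{eq:region}.

For concurrent flow we use $(b,b)$ and $\frac a{a+b}(a,b)$. The better of the
two achieves at least the fraction
\[
\max\Bigl\{\frac ba,\ \frac1{1+b/a}\Bigr\}\geq\frac1\varphi
\]
of the optimum. For the objective $\gamma_1x+\gamma_2y$ we use $(b,b)$, $(a,0)$
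and $(a-b,b)$. With $z=\gamma_1(a-b)$, the relative loss given
by~\eqref{eq:loss} is
\[
\frac{\min\{z,\gamma b\}}{(\gamma_1+\gamma_2)b+z}
\leq\frac{\gamma}{\gamma_1+\gamma_2+\gamma},
\]
since the left side is largest at $z=\gamma b$. Optimality is
Corollary~\ref{cor:hardness}.
\qed\end{proof}

\section{Approximating nonuniform multicommodity flow}
\label{sec:nonuniform}

With many chunk sizes, a direct repetition of Lemma~\ref{lem:two-sizes} would
overload an edge once for every size. We avoid this by keeping all chunks below
a given size disjoint from each other, and raising that size step by step.

\begin{theorem}\label{thm:general}
Let $k$ be fixed. Given $k$ routable chunks of arbitrary sizes, sources and
sinks in an undirected graph, one can assign them paths in polynomial time such
that for every used edge $e$:
\begin{enumerate}
\item each chunk on $e$ has size at most $u_e$, and
\item the load of $e$ exceeds $u_e$ by at most the size of the smallest chunk on
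$e$.
\end{enumerate}
In particular, every load is at most $2u_e$.
\end{theorem}

\begin{proof}
Order the chunks so that $d_1\geq\dots\geq d_k$, and put $d_{k+1}=0$. At each
$v\in E$ allow the empty set and the sets satisfying the two conditions. This
family is closed under taking subsets.

Call a routing \emph{exact} if at every $v\in C$ the paths through $v$ have
distinct indices, and the corresponding sizes sum to at most $u_v$. For
$0\leq p\leq k$, call a task $(C,\mathcal R)$ \emph{$p$-good} if
\begin{itemize}
\item the requests of index at most $p$ have an exact routing,
\item the requests of index greater than $p$ have a disjoint routing, and
\item $u_v\geq d_{p+1}$ for all $v\in C$.
\end{itemize}
The two routings need not be compatible with each other. The original task is
$k$-good. It therefore suffices to construct, by induction on $p$, a solver
$A_p$ that succeeds on all $p$-good tasks.

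The solver $A_0$ looks for a disjoint routing by Lemma~\ref{lem:tight} and
returns it if it is acceptable. On a $0$-good task this succeeds. Now let
$p\geq1$.

\smallskip
\emph{Step 1: $A_{p-1}^+$ succeeds on every $p$-good task in which $u_v\geq d_p$
for all $v\in C$.}

Let the task have $q$ requests. Fix an exact routing of the requests of index at
most $p$, and let $n(v)\in\{0,1\}$ be the number of its paths of index $p$
through $v$. The requests of index at least $p$ have a $(1+n)$-bounded routing.
Choose a componentwise minimal integer function $c$ with $1\leq c\leq1+n$ for
which they have a $c$-bounded routing, and let $F=\{v:c(v)=2\}$. By minimality
and Lemma~\ref{lem:tight}, $\tw(\Gamma[C],F)\leq w(q)$.

Let $\mathcal P$ consist of such a $c$-bounded routing and the fixed paths of
index less than $p$. Consider $v\in C$, and let $I$ be the set of indices less
than $p$ at $v$. If $n(v)=0$, then $d(I)\leq u_v$ and at most one further index
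occurs at $v$. If $n(v)=1$, then $d(I)+d_p\leq u_v$ and at most two further
indices occur. These further chunks have size at most $d_p\leq u_v$, and they
are no larger than those in $I$. In both cases the set of indices at $v$ is
allowed, so $\mathcal P$ is acceptable.

Outside $F$ the paths of index at least $p$ are disjoint. Hence every task
induced by $\mathcal P$ on a subset of $C\setminus F$ is $(p-1)$-good. Step~1
now follows from Lemma~\ref{lem:dp}.

\smallskip
\emph{Step 2: construction of $A_p$.}

Given a task with $q$ requests, let $C'=\{v\in C:u_v\geq d_p\}$. If the requests
of index greater than $p$ have no disjoint routing, $A_p$ gives up. Otherwise it
computes an inclusion-minimal set $F\subseteq C\setminus C'$ such that they have
a disjoint routing in $C'\cup F$. This is done by deleting vertices one at a
time and testing with Lemma~\ref{lem:tight}. Then $A_p$ runs $(A_{p-1}^+)^+$ on
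$(C'\cup F,\mathcal R)$. Thus $A_p$ is a solver.

Suppose that the task is $p$-good. By minimality, every disjoint routing of the
requests of index greater than $p$ in $C'\cup F$ uses all of $F$.
Lemma~\ref{lem:tight} with $c=1$ gives $\tw(\Gamma[C'\cup F],F)\leq w(q)$.

Let $\mathcal P$ consist of such a routing and an exact routing of the other
requests. The latter stays in $C'$. At each $v$, at most one chunk is added to
the exact routing, and its size is at most $d_{p+1}\leq u_v$. So $\mathcal P$ is
acceptable. The tasks it induces on subsets of $C'$ are $p$-good and have all
capacities at least $d_p$. By Step~1, $A_{p-1}^+$ succeeds on them. By
Lemma~\ref{lem:dp}, $A_p$ succeeds.
\qed\end{proof}

As long as the first condition is required, the bound $2u_e$ cannot be replaced
by $(2-\varepsilon)u_e$ unless $\mathrm P=\NP$, even for $k=2$. To see this,
take $k_1=k_2=1$ and $a=b+1$ with $b$ large in Lemma~\ref{lem:hardness}. For an
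unsatisfiable formula, its proof shows that every routing of the sizes $(a,b)$
satisfying the first condition puts load $2b+1$ on an edge of capacity $b+1$.

\begin{corollary}\label{cor:nonuniform}
For every fixed total number $k$ of paths, the maximum concurrent and the
maximum total splittable flow in an undirected graph can be approximated within
$1/2$ in polynomial time. This holds for any number of commodities and arbitrary
demands, without restrictions on the chunk sizes.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} to the optimal vector in the list of
Lemma~\ref{lem:sizes}, and halve all sizes. The resulting flow is feasible and
has half the optimal value.
\qed\end{proof}

For $k_1=k_2=1$ every flow is bi-uniform. Hence, unless $\mathrm P=\NP$, the
best factor for nonuniform concurrent flow that holds for all fixed $k$ lies
between $1/2$ and $1/\varphi$. We do not know its exact value.

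\end{document}
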